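# Training local image generators via Maximum Mean Discrepancy: which kernels work, and when

Claude

*Autonomous unpublished manuscript*

## Abstract

An MMD net is a generator trained to minimize an unbiased estimate of the maximum mean discrepancy (MMD) between its output and the data. Dziugaite, Roy and Ghahramani found that MMD nets with an RBF kernel produce visible artifacts, and suggested that a kernel designed for images might do better. We study this question for *local* generators of $n$-pixel images. These have a bounded receptive field and a bounded number of noise channels at each scale, but arbitrary width and depth. We count the images needed for the minimizer of the objective to reach a fixed per-pixel Wasserstein accuracy when the model is well specified.

The answer has a sharp threshold. Suppose the generator's sensitivities to the noise at the different scales are bounded in $\ell_q$. If $q<2$, one explicit kernel, computable in linear time, needs only $\operatorname{polylog}(n)$ images. No polynomial bound holds at all accuracies for the RBF kernel. If $q\ge2$, no quasi-polynomial bound holds at all accuracies for any continuous kernel fixed in advance. For generators of bounded sensitivity that share $T$ noise scales, unknown to the kernel, the optimal number of images is $\Theta((\log n)^T)$ at small fixed accuracy, and our kernel attains it. The lower bounds use generators without weight sharing.

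## 1 Introduction

In this paper, we ask when a fixed kernel can take the place of a trained discriminator in learning to generate images. Dziugaite, Roy and Ghahramani [8], and independently Li, Swersky and Zemel [15], proposed replacing the discriminator of adversarial nets [9] by the kernel two-sample statistic of Gretton et al. [10]. The resulting *MMD nets* have estimation error bounds that do not involve the dimension of the data [8, 3].

Those bounds measure error in the MMD itself, and a small MMD need not mean good images. The digits and faces generated in [8] are easy to tell from real ones. Its authors suggested that an image-specific kernel might help. Much later work instead learned the kernel adversarially [14, 2], which brings back the two-player game.

To decide whether a kernel is adequate, we need a notion of error that does not depend on the kernel. We use the Wasserstein distance for the mean absolute difference per pixel. It is small exactly when generated and real images can be paired so that they nearly agree at most pixels. General comparisons of this distance with an MMD degrade with dimension. Vayer and Gribonval [23] show that an inequality $\text{Wasserstein}\lesssim\mathrm{MMD}^{\delta}$ over all distributions on a ball of $\mathbb R^n$ forces $\delta\le2/n$. The structure of the generator must therefore be used.

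We use locality. As in [12], noise may enter at every resolution, and we assume that it acts on nearby pixels only. We measure its effect at scale $j$ by a *gain* $\sigma_j$. Such generators can have intrinsic dimension $n$. We introduce a *pyramid kernel* for them and prove the following bounds on the number of training images.

| Generators | Pyramid kernel suffices | Every kernel needs | RBF kernel needs |
|---|---|---|---|
| bounded gains at $T$ shared scales | $O((\log n)^T)$ | $\Omega((\log n)^T)$ | $n^{2^T-1}/\operatorname{polylog}n$ |
| $\lVert\sigma\rVert_q\le B$, $q<2$ | $(\log n)^{O(1)}$ | $\Omega((\log n)^D)$ | $\Omega(n^D)$ |
| $\lVert\sigma\rVert_q\le B$, $q\ge2$ | – | $\exp\Omega((\log n)^D)$ | $\exp\Omega((\log n)^D)$ |

The upper bounds hold at every fixed accuracy, for a well-specified finite family and enough generated samples. In the second row the exponent depends on the accuracy. The lower bounds hold for every $T$ and $D$, at an accuracy that depends on them and on the gain bound but not on $n$. They already apply to choosing between two generators, a task that a suitable discriminator solves with $O(1)$ images. All the results concern the minimizer of the objective and the dependence on $n$. We do not analyze gradient descent, and our constants are not practical.

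The upper bounds rest on a sampling theorem (Theorem 4). It shows that the Wasserstein distance between two local generators with few noise scales is nearly preserved when the images are restricted to a random, Cantor-like set of $O(1)$ pixels.

The closest earlier work we know is that of Ding, Daskalakis and Feizi [6]. They bound divergences by sums of local divergences when the observed variables form a known Bayesian network or Markov random field. Our generators have hidden variables at many scales, and their pixels need not have a sparse conditional independence graph. The per-pixel distance, and the method of coupling block by block while discarding the boundaries, come from Ornstein's theory [20]. We also rely on Marton's transport inequality [17]. Kernels that alternate products and pooling are familiar from supervised learning [16, 5, 1]. Our contribution on that side is the particular mixture and its guarantee.

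Limitations of fixed kernels in high dimensions are shown in [21, 7, 13], and cryptographic limitations of discriminators in [4]. Our lower bounds start from the standard orthogonality argument for parities (see [11]) and from random sparse parity checks, as in [19]. They locate the threshold within local generators, and they apply to the estimator itself as well as to the population MMD.

## 2 Learning to sample images

For $0\le j\le L$, divide the unit square into $4^j$ equal squares, the *cells of level $j$*. The $n=4^L$ cells of level $L\ge1$ are the pixels, and an image is a point of $[0,1]^n$. For laws $P,Q$ on images, put

$$
d(x,y)=\frac1n\sum_u|x_u-y_u|,\qquad \bar d(P,Q)=\min E\,d(X,Y),
$$

where the minimum is over couplings of $X\sim P$ and $Y\sim Q$. We use the same notation on any set $I$ of pixels, normalizing by $|I|$. The marginal of $P$ on $I$ is written $P_I$.

### 2.1 Local generators

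Fix a radius $r\ge0$ and a number of channels $m\ge1$. Every cell $v$, of every level, carries an independent noise vector $W_v$, uniform on $[0,1]^m$.

**Definition 1.** A *local generator* is a Lipschitz map $G$ from the noise to $[0,1]^n$ with the following property. Pixel $G_u$ depends on $W_v$, for $v$ of level $j$, only if $v$ is within $r$ rows and $r$ columns of the level-$j$ cell containing $u$. The *gain* of $G$ at level $j$ is

$$
\sigma_j(G)=\Big(\frac1n\sum_uE\,\|\nabla_jG_u(W)\|_2^2\Big)^{1/2},
$$

where $\nabla_j$ is the gradient with respect to all the noise of level $j$.

No bound on the Lipschitz constant is assumed. The noise of level 0 is a global latent code and may affect every pixel. A network that alternates upsampling, noise injection and a bounded number of bounded-size convolutions is local, whatever its width and Lipschitz activations. Global attention and spatial normalization are not local.

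We consider two kinds of classes. For $q>0$ and $J\subseteq\{1,\dots,L\}$, let

$$
\mathcal G_q(B)=\{G:\|\sigma(G)\|_q\le B\},\qquad
\mathcal G(J,B)=\{G\in\mathcal G_2(B):\tau_J(G)=0\},
$$

where $\tau_J(G)^2=\sum_{j\notin J\cup\{0\}}\sigma_j(G)^2$. Generators in $\mathcal G_q(B)$ may use noise at all scales. Those in $\mathcal G(J,B)$ use only the global code and the scales in $J$.

### 2.2 The MMD objective

Throughout, a *kernel* is a continuous positive semidefinite function $k$ on pairs of images, chosen before the data are seen. It may depend on $n$ and on the number of training images. Write $\phi(x)=k(\cdot,x)$, $\mu_P=E_P\phi$ and $\mathrm{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|$.

Let $X=(x_1,\dots,x_N)$ be i.i.d. data, and let $\{G_\theta:\theta\in\Theta\}$ be generators with laws $P_\theta$. Draw independent noise inputs $w_1,\dots,w_M$, and let $Y_\theta$ consist of the images $y_i=G_\theta(w_i)$. We assume $N,M\ge2$. The MMD net of [8] is a minimizer $\hat\theta$ of

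$$
\mathrm{MMD}_u^2(X,Y_\theta)=\frac{\sum_{i\ne i'}k(x_i,x_{i'})}{N(N-1)}+\frac{\sum_{i\ne i'}k(y_i,y_{i'})}{M(M-1)}-\frac{2\sum_{i,i'}k(x_i,y_{i'})}{NM}.
$$

## 3 Pyramid MMD nets

For a set of levels $A\subseteq\{1,\dots,L\}$, we define a kernel $k_A(x,y)$ by one pass up the image pyramid. Give pixel $u$ the value $e^{-(x_u-y_u)^2/2}$. Give a cell of level $j-1$ the *product* of the values of its four children if $j\in A$, and their *average* otherwise. Then $k_A(x,y)$ is the value of the root. Taking products at every level gives an RBF kernel.

There is an equivalent description by random probes. Descend from the root, keeping all four children at the levels in $A$ and one uniformly random child at the other levels, independently for different cells. The *probe set* $I$ of surviving pixels has size $4^{|A|}$ and contains each pixel with the same probability. We have

$$
k_A(x,y)=E_I\exp\big(-\tfrac12\|x_I-y_I\|_2^2\big),\tag{1}
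$$

so $k_A$ is positive semidefinite.

**Definition 2.** Let $\nu(A)$ be the number of $j\ge2$ with $j\in A$ and $j-1\notin A$. The *pyramid kernel* is

$$
k_{\rm pyr}=\sum_A\lambda(A)\,k_A,\qquad \lambda(A)\propto8^{-|A|}L^{-\nu(A)},\qquad\sum_A\lambda(A)=1 .
$$

The kernel depends on the image size alone. It is smooth, so the objective can be differentiated by backpropagation as usual.

> **Algorithm 1: evaluating $k_{\rm pyr}(x,y)$.**
> 1. For each pixel $u$, set $K_u[\emptyset]\leftarrow e^{-(x_u-y_u)^2/2}$.
> 2. For $j=L,\dots,1$, each cell $v$ of level $j-1$, and each $A\subseteq\{j+1,\dots,L\}$, set $K_v[A]\leftarrow\frac14\sum_{v'}K_{v'}[A]$ and $K_v[A\cup\{j\}]\leftarrow\prod_{v'}K_{v'}[A]$. Here $v'$ ranges over the children of $v$.
> 3. Return $\sum_A\lambda(A)K_{\rm root}[A]$.

Each step up doubles the number of values per cell and divides the number of cells by four. The total cost is therefore $O(n)$, as for the RBF kernel.

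## 4 Generalization bounds in Wasserstein distance

Our first result compares the pyramid MMD with $\bar d$.

**Theorem 1 (comparison).** *For all $r,m,B,T$ and $\varepsilon>0$ there is a constant $C$ such that the following holds for every $L$. If $G,G'\in\mathcal G_2(B)$ have laws $P,P'$, and $J\subseteq\{1,\dots,L\}$ has at most $T$ elements, then*

$$
\bar d(P,P')\le\varepsilon+\tau_J(G)+\tau_J(G')+C\,L^{T/2}\,\mathrm{MMD}_{k_{\rm pyr}}(P,P').
$$

*Conversely, $\mathrm{MMD}_{k_{\rm pyr}}^2\le6\,\bar d$ for all pairs of laws.*

For these generators, Theorem 1 turns any estimation bound in MMD into a bound in $\bar d$. This includes the fat-shattering bound of [8]. We state the consequence for finite families. These cover networks with finite-precision weights, for which $\log_2|\Theta|$ is at most the number of stored bits.

**Theorem 2 (estimation error).** *Fix $r,m,B$ and $\varepsilon>0$. Suppose that the finite family $\{G_\theta\}$ is contained in one of the following classes:*

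1. *$\mathcal G(J,B)$ for some $J$ with $|J|\le T$;*
2. *$\mathcal G_q(B)$ with $0<q<2$, in which case put $T=\lceil2(3B/\varepsilon)^{2q/(2-q)}\rceil$.*

*Let the data have any law $P$, and let $\alpha=\min_\theta\bar d(P,P_\theta)$. Then the MMD net with the pyramid kernel satisfies*

$$
E\,\bar d(P,P_{\hat\theta})\le\varepsilon+C\,L^{T/2}\left(\sqrt\alpha+\frac1{\sqrt N}+\sqrt{\frac{\log(2|\Theta|)}M}\right),
$$

*where $C$ depends only on $r,m,B,T,\varepsilon$.*

In the well-specified case $\alpha=0$, expected error $2\varepsilon$ is reached with $N=O(L^T)$ training images and $M=O(L^T\log(2|\Theta|))$ generated ones. The size of the network affects only the number of generated images. Both theorems are proved in Appendix A.

## 5 Comparison with other kernels and with adversarial nets

A small population MMD between two distant laws does not by itself defeat an MMD net, because the statistic may have small variance too. We therefore state the lower bounds for the estimator.

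**Definition 3.** A kernel *fails on $\mathcal G$ at accuracy $\varepsilon$ with $N$ images* if there are $G_0,G_1\in\mathcal G$ with $\bar d(P_0,P_1)\ge\varepsilon$ such that, for data drawn from $P_0$ and every $M\ge N$,

$$
\Pr\big[\mathrm{MMD}_u^2(X,Y_1)\le\mathrm{MMD}_u^2(X,Y_0)\big]\ge\tfrac13 .
$$

Call a kernel *permutation invariant* if it is unchanged when the same permutation of pixels is applied to both arguments. The RBF, rational quadratic and Laplacian kernels tried in [8] have this property at every bandwidth.

**Theorem 3 (lower bounds).** *Fix $r,m,B$ and integers $T,D\ge1$. There are $\varepsilon,c_0>0$ and $N_0,L_0$, depending only on $B,T,D$, with the following property. For $L\ge L_0$ and $N\ge N_0$, at accuracy $\varepsilon$ with $N$ images:*

- *(a) if $N\le c_0L^T$, every kernel fails on $\mathcal G(J,B)$ for some $J$ of size $T$;*
- *(b) if $N\le c_0\,n^{2^T-1}/L^{2^T}$, every permutation-invariant kernel fails on $\mathcal G(J,B)$ for $J=\{L-1-T,\dots,L-2\}$;*
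- *(c) if $N\le\exp(c_0L^D)$, every kernel fails on $\mathcal G_2(B)$.*

Part (a) shows that the power of $L$ in case 1 of Theorem 2 is the best possible. It is the cost of not knowing the scales. If $J$ is known, the proof of Theorem 1 shows that a single $k_A$ works with no dependence on $L$.

For $|J|=T$ we have $\mathcal G(J,B(T+1)^{-1/q})\subseteq\mathcal G_q(B)$. Hence (a) and (b) apply to $\mathcal G_q(B)$ for every $T$, which gives the second row of the table. Part (c) gives the third row, because $\mathcal G_2(B)\subseteq\mathcal G_q(B)$ for $q\ge2$.

None of these examples is hard for a discriminator adapted to the family. By duality, some function that is 1-Lipschitz for $d$ has means differing by at least $\varepsilon$ under $P_0$ and $P_1$. Comparing its empirical means identifies the right generator from $O(\varepsilon^{-2})$ images.

## 6 Conclusion

For local generators whose gains are bounded in $\ell_q$ with $q<2$, the suggestion of [8] is correct. A kernel that uses the geometry of the image costs no more to evaluate than the RBF kernel, up to a constant factor, and needs exponentially fewer images. At $q=2$ the gains may be spread evenly over all scales, and in the worst case no fixed kernel can replace the discriminator. We do not know whether weight sharing or bounded width restores the positive result at $q=2$. We have run no experiments, so the behavior of the pyramid kernel at practical resolutions is also open.

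## A Proofs

### A.1 Known results

The distance $\bar d$ is a jointly convex metric. It equals the largest difference of means over functions that are 1-Lipschitz for $d$. For two product laws on blocks of equal size, it is the average of the distances between the factors. We also use the following facts.

**Fact 1 (Marton [17]).** *If $p$ is a product law on $b$ blocks of equal size, then $\bar d(p',p)\le\sqrt{\mathrm{KL}(p'\|p)/(2b)}$ for every $p'$.*

**Fact 2 (bounded differences [18], maximal form).** *Let $F_1,\dots,F_K$ be functions of $b$ independent variables, each changing by at most $c$ when one variable changes. Then $E\max_i(F_i-EF_i)\le c\sqrt{(b/2)\log K}$.*

**Fact 3 (Poincaré inequality).** *Under the uniform law on a box with sides $\ell_i$, every Lipschitz $f$ satisfies $\operatorname{Var}f\le\pi^{-2}\sum_i\ell_i^2E(\partial_if)^2$.*

**Fact 4.** *For every $p$ and $\varepsilon>0$ there is $C$ such that $\bar d\le\varepsilon+C\,\mathrm{MMD}$ for all laws on $[0,1]^p$, where the kernel is $e^{-\|x-y\|^2/2}$.*

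To see Fact 4, note that the 1-Lipschitz functions vanishing at the origin are totally bounded in the uniform norm. The Gaussian RKHS is dense in the continuous functions [22], so it contains a finite $\varepsilon/2$-net for them. Take $C$ to be the largest norm in this net.

Finally, write $\mu_X,\mu_Y$ for the empirical means of $\phi$. Expanding the squares gives

$$
\mathrm{MMD}_u^2(X,Y)=\|\mu_X-\mu_Y\|^2-V(X)-V(Y),\qquad
V(Y)=\frac{\sum_{i\ne i'}\|\phi(y_i)-\phi(y_{i'})\|^2}{2M^2(M-1)},\tag{2}
$$

with $V(X)$ defined in the same way.

### A.2 Generators with finite noise

**Theorem 4 (sampling).** *Let $J\subseteq\{0,\dots,L\}$ be nonempty. Suppose that only cells with levels in $J$ carry noise, and that the noise variables are independent and take at most $S$ values each. Let $P,Q$ be the laws of two images that are arbitrary local functions, of radius $r$, of such noise. For an integer $g\ge1$, let $I$ be the probe set of*

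$$
A=\{1,\dots,L\}\cap\bigcup_{j\in J}(j-g,\,j+g].
$$

*Then*

$$
E_I\,\bar d(P_I,Q_I)\le\bar d(P,Q)\le E_I\,\bar d(P_I,Q_I)+|J|\,2^{-g}\big(4r+3\sqrt{\log S}\big).
$$

*Proof.* The first inequality follows by restricting an optimal coupling to $I$.

For the second, write the maximal runs of $A$ as $\{\alpha_t+1,\dots,\beta_t\}$ for $t=1,\dots,R$, in increasing order. Then $R\le|J|$. Let $J_t$ be the set of $j\in J$ whose interval meets run $t$. For $j\in J_t$ we have

$$
\alpha_t\le\max(0,j-g),\qquad \beta_t\ge\min(L,j+g).
$$

*Step 1: removing boundaries.* Call a pixel *bad* if, for some $j\in J$ with $j\ge g$, its level-$j$ receptive field leaves its level-$(j-g)$ cell. At most a fraction $4r|J|2^{-g}$ of the pixels are bad. Set them to zero in both images. This lowers $\bar d(P,Q)$ by at most that fraction and does not increase any $\bar d(P_I,Q_I)$. Afterwards, the following holds for every $t$.

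$(\ast)$ A pixel depends on the noise with levels in $J_t$ only through cells inside its own level-$\alpha_t$ cell.

*Step 2: the inductive claim.* Put $\alpha_{R+1}=L$ and $\eta=3\cdot2^{-g}\sqrt{\log S}$. Let $v$ be a cell of level $\alpha_t$, and let $I(v)$ be the probe set obtained by descending from $v$. Call a law on the pixels of $v$ *$t$-nested* if it is generated by noise with levels in $J_t\cup\dots\cup J_R$, subject to $(\ast)$. We claim that any two $t$-nested laws satisfy

$$
\bar d(P,Q)\le E\,\bar d(P_{I(v)},Q_{I(v)})+(R+1-t)\eta.\tag{3}
$$

This suffices. Indeed, the cells of level $\alpha_1$ are independent and 1-nested, and $I$ is $I(v)$ for a uniformly random such cell. So we can average (3) with $t=1$ over $v$.

We prove (3) by downward induction. If $t=R+1$ or $\beta_t=L$, then $I(v)$ is all of $v$ and there is nothing to prove.

Otherwise, call the $b=4^{\beta_t-\alpha_t}$ cells of level $\beta_t$ in $v$ *blocks*. Let $Z$ be the noise of $P$ inside $v$ with levels in $J_t$, and let $Z'$ be the same for $Q$. These levels are at most $\beta_t-g$. So $Z$ and $Z'$ each take at most $e^H$ values, where

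$$
H=\tfrac43\,b\,4^{-g}\log S .
$$

Write $P^z$ and $Q^{z'}$ for the conditional laws, and abbreviate $I(v)$ to $I$.

*Step 3: probing the conditional laws.* By $(\ast)$, under $P^z$ and $Q^{z'}$ the cells of level $\alpha_{t+1}$ are independent and $(t+1)$-nested. The set $I$ picks one such cell uniformly in each block and probes it, independently across blocks. Therefore

$$
D_I(z,z'):=\bar d(P^z_I,Q^{z'}_I)
$$

is an average of $b$ independent variables in $[0,1]$. The induction hypothesis, averaged over the cells of level $\alpha_{t+1}$, gives

$$
\bar d(P^z,Q^{z'})\le E_ID_I(z,z')+(R-t)\eta .
$$

Let $\Delta_I=\max_{z,z'}[E_ID_I(z,z')-D_I(z,z')]$. Fact 2 gives $E\Delta_I\le\sqrt{H/b}$. By convexity, for each fixed $I$ and *every* coupling of $Z$ with $Z'$,

$$
\bar d(P,Q)\le E_{Z,Z'}D_I(Z,Z')+\Delta_I+(R-t)\eta.\tag{4}
$$

*Step 4: coupling the hidden noise through the probes.* Fix $I$. Take an optimal coupling $(U,U')$ of $P_I$ and $Q_I$. Draw $Z$ from its conditional law given $U$, and $Z'$ from its conditional law given $U'$. Let $p^{zz'}$ and $q^{zz'}$ be the laws of $U$ and $U'$ given $(Z,Z')=(z,z')$. By the triangle inequality,

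$$
D_I(z,z')\le\bar d(P^z_I,p^{zz'})+E[d(U,U')\mid z,z']+\bar d(q^{zz'},Q_I^{z'}).
$$

The law $P_I^z$ is a product over the blocks. The mean of $\mathrm{KL}(p^{ZZ'}\|P_I^Z)$ is the conditional mutual information of $U$ and $Z'$ given $Z$, which is at most $H$. By Fact 1 and Jensen's inequality, the first term has mean at most $\sqrt{H/(2b)}$. The same holds for the third. Hence

$$
E_{Z,Z'}D_I(Z,Z')\le\bar d(P_I,Q_I)+\sqrt{2H/b}.
$$

Substitute this into (4) and average over $I$. Since $(1+\sqrt2)\sqrt{H/b}\le\eta$, this proves (3). ∎

### A.3 The upper bounds

*Proof of Theorem 1.* A set $A$ is determined by the length of the run, possibly empty, that starts at each level. Summing over these lengths gives

$$
\sum_A2^{-|A|}L^{-\nu(A)}\le2(1+1/L)^{L-1}\le6.
$$

The normalizing constant of $\lambda$ therefore lies in $[1,6]$, and $\sum_A\lambda(A)4^{|A|}\le6$. By (1), $2-2k_A(x,y)\le4^{|A|}d(x,y)$. Thus $\|\phi(x)-\phi(y)\|^2\le6\,d(x,y)$ for the pyramid kernel. Integrating over an optimal coupling proves the converse inequality.

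For the main inequality, let $J_0=J\cup\{0\}$ and $s=\lceil6B/\varepsilon\rceil$. Quantize each noise coordinate with level in $J_0$ into $s$ equal intervals. Let $\tilde G$ be the conditional expectation of $G$ given the quantized values. By independence, $\tilde G$ is a local function of noise variables with $S=s^m$ values. Applying Fact 3 on each quantization box, and then Cauchy–Schwarz, gives

$$
E\,d(G,\tilde G)\le\pi^{-1}\big(B/s+\tau_J(G)\big).\tag{5}
$$

A probe set has fixed size and contains every pixel with the same probability. So (5) also bounds the expected distance between $G$ and $\tilde G$ on a random probe set. Treat $G'$ in the same way.

Choose $g$ with $(T+1)2^{-g}(4r+3\sqrt{m\log s})\le\varepsilon/3$. Apply Theorem 4 to $\tilde G$ and $\tilde G'$ with the levels $J_0$. Use (5) for both generators, once on the whole image and once on the probes. This gives

$$
\bar d(P,P')\le\tfrac23\varepsilon+\tau_J(G)+\tau_J(G')+E_I\,\bar d(P_I,P'_I).
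$$

The set $A$ has at most $2g(T+1)$ elements, so $|I|$ is bounded independently of $L$. By Fact 4, Jensen's inequality and (1),

$$
E_I\,\bar d(P_I,P'_I)\le\tfrac13\varepsilon+C\,\mathrm{MMD}_{k_A}(P,P').
$$

The set $A$ has at most $T+1$ runs, and one of them starts at level 1. Hence $\nu(A)\le T$ and $\lambda(A)\ge8^{-2g(T+1)}L^{-T}/6$. The theorem now follows from $\lambda(A)\,\mathrm{MMD}_{k_A}^2\le\mathrm{MMD}^2_{k_{\rm pyr}}$. ∎

*Proof of Theorem 2.* We first show that any two members of the family satisfy

$$
\bar d(P_\theta,P_{\theta'})\le\varepsilon+CL^{T/2}\,\mathrm{MMD}_{k_{\rm pyr}}(P_\theta,P_{\theta'}).\tag{6}
$$

In case 1 this is Theorem 1. In case 2, note that $\mathcal G_q(B)\subseteq\mathcal G_2(B)$, and define $\rho$ by $\rho^{2-q}B^q=(\varepsilon/3)^2$. Let $J$ be the set of levels $j\ge1$ at which either generator has gain above $\rho$. Then $|J|\le2(B/\rho)^q\le T$, and both values of $\tau_J$ are at most $\varepsilon/3$. Theorem 1 with accuracy $\varepsilon/3$ gives (6).

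Let $\theta^*$ attain $\alpha$, and put $\omega=\max_\theta\|\mu_{Y_\theta}-\mu_{P_\theta}\|$. Since $0\le k_{\rm pyr}\le1$, we have $0\le V(Y_\theta)\le1/M$. By (2),

$$
\|\mu_X-\mu_{Y_{\hat\theta}}\|\le\|\mu_X-\mu_{Y_{\theta^*}}\|+M^{-1/2}.
$$

The triangle inequality then gives

$$
\mathrm{MMD}_{k_{\rm pyr}}(P_{\theta^*},P_{\hat\theta})\le2\|\mu_X-\mu_{P_{\theta^*}}\|+2\omega+M^{-1/2}.
$$

A variance bound and the converse part of Theorem 1 give $E\|\mu_X-\mu_{P_{\theta^*}}\|\le N^{-1/2}+\sqrt{6\alpha}$. The same variance bound and Fact 2 give $E\omega\le M^{-1/2}(1+\sqrt{\log|\Theta|})$. Combine these with (6) and $\bar d(P,P_{\theta^*})=\alpha\le\sqrt\alpha$. ∎

### A.4 A criterion for failure

Call the cells of level $L-1$ *sites*. Each site will display a phase in $\mathbb R/\mathbb Z$. Write $|t|_\circ$ for the distance from $t$ to the nearest integer.

A *design* is a pair $(F,c)$. Here $F$ is an integer matrix, with rows indexed by sites $u$ and columns by cells $v$ of positive level, such that $F_{uv}=0$ unless $u\subseteq v$. The vector $c$ has one entry in $\{0,1\}$ for each site. We use three terms.

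- The design has *weight* $h$ if $\sum_v|F_{uv}|\le h$ for all $u$.
- It has *separation* $\delta$ if, for every real vector $w$, the average over $u$ of $|(Fw+c/2)_u|_\circ$ is at least $\delta$.
- An integer vector $\xi$ on the sites is a *witness* if $F^\top\xi=0$ and $\langle\xi,c\rangle$ is odd.

The witnesses are the Fourier frequencies at which the laws of $Fw$ and $Fw+c/2$ differ when $w$ is uniform.

**Lemma 1.** *For all $B,h,\delta>0$ there are $\varepsilon>0$ and $N_0$ such that the following holds. Suppose that a random design always has weight $h$ and separation $\delta$, and that every fixed $\xi$ is a witness with probability at most $\beta$. If $N_0\le N\le1/\beta$, then every kernel fails on $\mathcal G_2(B)$ at accuracy $\varepsilon$ with $N$ images. The two generators use only level 0 and the levels of the nonzero columns of one realization of $F$.*

*For permutation-invariant kernels, it suffices that the probability bound hold after the entries of $\xi$ are permuted uniformly at random.*

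*Proof.* Let $\eta\le1/16$ be a small absolute constant, fixed at the end. Put

$$
\gamma=\min\Big\{\frac12,\frac B{2/\eta+2\pi h}\Big\},\qquad t=\frac{\eta^{1/4}}{\sqrt N}.
$$

Take $N_0$ large enough that $t\le\eta\delta/4$. In particular $t\le\eta$, since $\delta\le1/2$.

We represent the image $\frac12+\gamma y$ by $y\in[-1,1]^n$, and write $\phi(y)$ for its feature. Choose $a,b\in[-1,1]^n$ maximizing $\|\phi(a)-\phi(b)\|$.

*The generators.* For a vector of phases $\psi$, let $\Psi(\psi)$ show $\cos2\pi\psi_u$ on the two left pixels of site $u$ and $\sin2\pi\psi_u$ on the two right pixels. Let $z$ be the first noise coordinate of the root, and let $w$ collect the first coordinates of the other cells.

Fix a design and a vector $s$ of phases. For $i\in\{0,1\}$, let $G_i$ be the continuous, piecewise linear function of $z$ with the following values at its breakpoints.

| $z$ | $0$ and $\eta$ | $2\eta$ | $3\eta$ and $\frac12+it$ | $\frac12+it+\eta$ and $1$ |
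|---|---|---|---|---|
| $G_i$ | $\Psi(s+Fw+ic/2)$ | $0$ | $a$ | $b$ |

These generators are local with radius 0. In image units they satisfy $\|\sigma(G_i)\|_2\le\gamma(2/\eta+2\pi h)\le B$.

*Their laws are far apart.* Let $f_0(x)$ be the $d$-distance from the image $x$ to the set

$$
\{\tfrac12+\gamma\rho\,\Psi(s+Fw):\ \rho\in[0,1],\ w\text{ arbitrary}\}.
$$

A point of the unit circle with phase $\psi$ has Euclidean distance at least $2|\psi-\psi'|_\circ$ from the radius with phase $\psi'$. By separation, $f_0(G_1)\ge\gamma\delta$ when $z\le\eta$. Also $f_0(G_0)=0$ when $z\le2\eta$. On $z>2\eta$, the two laws differ only by moving mass $t$ from $b$ to $a$. Since $f_0$ is nonnegative and 1-Lipschitz,

$$
\bar d(P_0,P_1)\ge\eta\gamma\delta-2\gamma t\ge\eta\gamma\delta/2=:\varepsilon .
$$

If $\phi(a)=\phi(b)$, the two objectives are always equal and we are done. Otherwise, rescale the kernel so that $\mathbf e=\phi(a)-\phi(b)$ has norm 1.

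*Choosing the design and the phases.* Define

$$
f(\psi)=\int_0^{2\eta}\big[\phi\big(\min\{1,2-z/\eta\}\,\Psi(\psi)\big)-\phi(0)\big]\,dz .
$$

This function does not depend on the design, and $\|f\|\le2\eta$. We have $\mu_{P_1}-\mu_{P_0}=t\mathbf e+\mathbf r(s)$, where

$$
\mathbf r(s)=E_w\big[f(s+Fw+c/2)-f(s+Fw)\big].
$$

The Fourier coefficient of $\mathbf r$ at $\xi$ is $-2\hat f(\xi)$ if $\xi$ is a witness, and zero otherwise. For uniform $s$ and the random design, Parseval's identity gives

$$
E\|\mathbf r(s)\|^2=4\sum_\xi\|\hat f(\xi)\|^2\Pr[\xi\text{ is a witness}]\le16\eta^2\beta\le\eta/N .
$$

If the kernel is permutation invariant, so is $\|\hat f(\xi)\|$, and we may first average the probability over permutations of $\xi$. In either case, fix a design and phases $s$ with $\|\mathbf r(s)\|^2\le\eta/N$.

*The MMD net errs.* Put $\Delta=\mu_X-\mu_{Y_0}$ and $\mu_{Y_1}-\mu_{Y_0}=t\mathbf e+\zeta$. The features have diameter 1, and $G_0=G_1$ outside an event of probability at most $4\eta$. Since $M\ge N$, it follows that

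$$
E\|\Delta\|^2\le\frac2N,\qquad E\|\zeta\|^2\le\frac{5\eta}N,\qquad E|V(Y_1)-V(Y_0)|\le\frac{4\eta}N .
$$

By (2),

$$
\mathrm{MMD}_u^2(X,Y_0)-\mathrm{MMD}_u^2(X,Y_1)=2t\langle\Delta,\mathbf e\rangle+\Big[2\langle\Delta,\zeta\rangle-\|t\mathbf e+\zeta\|^2+V(Y_1)-V(Y_0)\Big].
$$

The bracket has expected absolute value at most $(2\sqrt{10\eta}+2\sqrt\eta+14\eta)/N\le12\sqrt\eta/N$. After multiplication by $\sqrt N/(2t)$, the right side becomes $\sqrt N\langle\Delta,\mathbf e\rangle$ plus a remainder of expected absolute value at most $6\eta^{1/4}$.

The variable $\sqrt N\langle\Delta,\mathbf e\rangle$ is a sum of independent centered terms bounded by $N^{-1/2}$. Its variance is at least $P_0(\{a\})P_0(\{b\})\ge1/8$. By the Berry–Esseen theorem, it exceeds $\eta^{1/8}$ with probability at least $\frac12-C(\eta^{1/8}+N^{-1/2})$, for an absolute constant $C$. By Markov's inequality, the remainder exceeds $\eta^{1/8}$ in absolute value with probability at most $6\eta^{1/8}$. For small $\eta$ and large $N_0$, the difference of the objectives is therefore positive with probability at least $1/3$. ∎

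### A.5 The lower bounds

*Proof of Theorem 3(a).* Let $J=\{j_1<\dots<j_T\}\subseteq\{1,\dots,L-2\}$. Start from a constant phase $\psi^0$. For each level-$j_t$ cell $v$, set

$$
\psi^t=w_v\ \text{ on the left half of }v,\qquad \psi^t=w_v+\psi^{t-1}\ \text{ on the right half of }v .
$$

Then $\psi^T=Fw+\psi^0c$ defines a design of weight $T$.

The phase $\psi^{t-1}$ is constant on $v$, and $|w_v|_\circ+|w_v+\psi^{t-1}|_\circ\ge|\psi^{t-1}|_\circ$. So each stage at most halves the average of $|\cdot|_\circ$. Taking $\psi^0=1/2$ shows that the design has separation $2^{-T-1}$.

Given $\xi$, put $\xi^T=\xi$. For each level-$j_t$ cell $v$, let $\xi^{t-1}(v)$ be the sum of $\xi^t$ over the right half of $v$. Then

$$
\langle\xi^t,\psi^t\rangle=\sum_vw_v\cdot(\text{sum of }\xi^t\text{ over }v)+\langle\xi^{t-1},\psi^{t-1}\rangle .
$$

Thus $\xi$ is a witness exactly when both of the following hold:

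- (W1) for each $t\ge1$, the vector $\xi^t$ sums to zero over every level-$j_t$ cell;
- (W2) the entries of $\xi^0$ have an odd sum.

For a witness, (W2) forces every $\xi^{t-1}$ to be nonzero. So $\xi^t$ has a nonzero sum over some cell of level $j_t+1$. Hence $j_t$ is the largest level over all of whose cells $\xi^t$ sums to zero.

It follows that $\xi$ determines $j_T$, then $\xi^{T-1}$, then $j_{T-1}$, and so on. No vector is a witness for two different sets $J$ of size $T$. Choose $J$ uniformly at random and apply Lemma 1 with $\beta=1/\binom{L-2}T$. ∎

*Proof of Theorem 3(b).* Use the same design with $J=\{L-1-T,\dots,L-2\}$. Fix $\xi$ with $p$ nonzero entries and permute its entries at random. By (W1) we may assume that they sum to zero. We bound the probability of obtaining a witness in two ways.

First, by (W1), a nonzero entry $\xi^{t-1}(v)$ forces nonzero entries of $\xi^t$ in both halves of $v$. By (W2), a witness therefore has at least $2^T$ nonzero entries among the $4^T$ sites of some level-$j_1$ cell. This has probability at most

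$$
n\binom{4^T}{2^T}\Big(\frac{4p}n\Big)^{2^T}.\tag{7}
$$

Second, the cells of level $L-2$ split the entries into uniformly random quadruples, and each quadruple must sum to zero. Expose the quadruples one at a time. Suppose that all those exposed so far sum to zero and that at least five nonzero entries remain. Then at least eight entries remain, and they include both signs.

At least half of the remaining entries are nonnegative, or at least half are nonpositive. By symmetry, assume the former. Pick a positive entry and expose its quadruple. With probability at least $\binom33/\binom73=1/35$, its three partners are all nonnegative, so the quadruple has a nonzero sum. This step can be made at least $p/4-1$ times. The probability of a witness is therefore at most

$$
(34/35)^{p/4-1}.\tag{8}
$$

Use (7) for $p\le C_TL$ and (8) for larger $p$, where $C_T$ is a large constant. This gives $\beta=O(n^{1-2^T}L^{2^T})$, and Lemma 1 applies. ∎

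For part (c), we replace the two halves of a cell by a sparse random code. A *gadget* is a list of rows $(a_i,c_i)$, where $a_i\in\mathbb Z^\ell$ is a sum of three standard basis vectors and $c_i\in\{0,1\}$.

**Lemma 2.** *For every $D$ there are $K,\kappa>0$ such that the following holds for all large $\ell$. Let $4^p\in[K\ell,4K\ell)$. There is a random gadget with $4^p$ rows that always satisfies (i) and (ii), and whose law satisfies (iii).*

- *(i) For all $w\in\mathbb R^\ell$ and all $\psi$ with $|\psi|_\circ\ge4^{-D}$, at least a quarter of the rows have $|\langle a_i,w\rangle+c_i\psi|_\circ\ge|\psi|_\circ/4$.*
- *(ii) Every nonzero integer vector $\xi$ with $\sum_i\xi_ia_i=0$ has more than $\kappa\ell$ nonzero entries.*
- *(iii) For each fixed nonzero integer vector $\xi$, $\Pr[\sum_i\xi_ia_i=0]\le e^{-\kappa\ell}$.*

*Proof.* First choose all the basis vectors and all the $c_i$ independently and uniformly.

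For fixed $(w,\psi)$ and $a_i$, at least one of the two values of $c_i$ gives $|\langle a_i,w\rangle+c_i\psi|_\circ\ge|\psi|_\circ/2$. By Hoeffding's inequality, this holds for at least a quarter of the rows, except with probability $e^{-K\ell/8}$. Take a union bound over the grid of spacing $\rho=4^{-D}/18$ in $(\mathbb R/\mathbb Z)^{\ell+1}$. For large $K$, the property holds at every grid point with probability at least $3/4$. Rounding an arbitrary $(w,\psi)$ to the grid loses at most $4\rho+\rho/2=4^{-D}/4$. This gives (i).

Next, let $\Pi_j$ be the probability that $j$ given vectors $a_i$ sum to zero modulo 2. By Fourier inversion, $\Pi_j=E(\Sigma/\ell)^{3j}$, where $\Sigma$ is a sum of $\ell$ independent signs. So $\Pi_j$ vanishes for odd $j$ and is nonincreasing along even $j$. Comparison with Gaussian moments gives $\Pi_j\le(3j/\ell)^{3j/2}$.

Put $\kappa=(300K)^{-2}$. The expected number of nonempty sets of at most $\kappa\ell$ rows that sum to zero modulo 2 is at most

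$$
\sum_{1\le j\le\kappa\ell}\Big(\frac{4eK\ell}j\Big)^j\Big(\frac{3j}\ell\Big)^{3j/2}\le\sum_{j\ge1}(57K\sqrt\kappa)^j\le\frac14 .
$$

For $j>\kappa\ell$, compare with the largest even integer not exceeding $\kappa\ell$. For large $\ell$ this gives $\Pi_j\le(3\kappa)^{3\kappa\ell/4}\le e^{-2\kappa\ell}$.

Now condition on (i) and on the absence of such small sets. This event has probability at least $1/2$. Given $\xi\ne0$, divide it by the largest power of two that divides all its entries. If $\sum_i\xi_ia_i=0$, the odd entries pick out a nonempty set of rows that sums to zero modulo 2. This proves (ii). It also bounds the probability in (iii) by $2e^{-2\kappa\ell}\le e^{-\kappa\ell}$. ∎

*Proof of Theorem 3(c).* Let $\ell=\lfloor L/(2D)\rfloor$, and take $p=O(\log L)$ from Lemma 2. Put $l_t=t(\ell+p)$. For large $L$ we have $l_D\le L-1$.

The design has $D$ stages. At stage $t$, a site receives two things:

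- the vector $w^t\in\mathbb R^\ell$ of noise at its ancestors of levels $l_{t-1}+1,\dots,l_{t-1}+\ell$;
- a label $i_t\in\{1,\dots,4^p\}$, the position of its level-$l_t$ ancestor inside its level-$(l_{t-1}+\ell)$ ancestor.

For every string $\pi$ of fewer than $D$ labels, draw an independent gadget $(a^\pi_i,c^\pi_i)_i$ from Lemma 2. Starting from a constant phase $\psi^0$, set

$$
\psi^t=\langle a^\pi_{i_t},w^t\rangle+c^\pi_{i_t}\psi^{t-1},\qquad\pi=i_1\cdots i_{t-1}.
$$

Then $\psi^D=Fw+\psi^0c$ defines a design of weight $3D$.

Within a cell of level $l_{t-1}+\ell$, the quantities $\pi$, $w^t$ and $\psi^{t-1}$ are constant, and each label $i_t$ occupies the same area. Take $\psi^0=1/2$. By (i) and induction, $|\psi^t|_\circ\ge4^{-t}/2$ on at least a fraction $4^{-t}$ of the sites. So the design has separation $16^{-D}/2$.

Now fix $\xi$. For a string $\pi$ of length $D$, let $\bar\xi(\pi)$ be the sum of $\xi$ over the sites with those labels. For shorter strings, define $\bar\xi(\pi)=\sum_ic_i^\pi\,\bar\xi(\pi i)$.

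Each noise cell of stage $t$ has a definite prefix $\pi=i_1\cdots i_{t-1}$. Give a common value to all noise cells with the same level and the same prefix, and collect these values in vectors $w^\pi\in\mathbb R^\ell$. Then

$$
\langle\xi,\psi^D\rangle=\sum_{|\pi|<D}\Big\langle\sum_i\bar\xi(\pi i)\,a_i^\pi,\ w^\pi\Big\rangle+\bar\xi(\emptyset)\,\psi^0 .
$$

If $\xi$ is a witness, it follows that $\bar\xi(\emptyset)$ is odd and that

$$
\sum_i\bar\xi(\pi i)\,a^\pi_i=0\quad\text{for all }\pi\text{ with }|\pi|<D.\tag{9}
$$

By (ii) and induction on the length, at least $(\kappa\ell)^{D-1}$ strings $\pi$ of length $D-1$ then have $\bar\xi(\pi)\ne0$. For each of them, the vector $(\bar\xi(\pi i))_i$ is nonzero.

For $|\pi|=D-1$, the vectors $(\bar\xi(\pi i))_i$ depend on $\xi$ alone and not on the gadgets. If fewer than $(\kappa\ell)^{D-1}$ of them are nonzero, then $\xi$ is never a witness. Otherwise, (iii) and the independence of the gadgets show that (9) has probability at most $\exp(-(\kappa\ell)^D)$. Lemma 1 with this value of $\beta$ completes the proof. ∎
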